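# Square-Root Participation in Distributed Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip algorithms for Bayesian learning activate only a few agents at a time. We determine how many of the $n$ agents must take part in producing each posterior sample in dimension $d$. The answer is $\min\{n,\sqrt d\}$, up to logarithmic factors and the condition number. We assume Lipschitz local gradients and a log-Sobolev inequality for the posterior, with no convexity and no similarity between the local data sets. After five vectors have been computed once, our algorithm produces each further independent sample by calling $\tilde O(\sqrt d)$ random agents and exchanging $\tilde O(d^{3/2})$ bits in total, however large the network is. The dependence on the accuracy is polylogarithmic. The best earlier guarantees that do not grow with $n$ give order $d$ agents and $d^2$ bits. Both new exponents are optimal, even for well-conditioned strongly log-concave posteriors. The lower bounds hold for arbitrary protocols with unlimited local computation and arbitrary preprocessing of polynomial size.

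## I. Introduction

Bayesian inference requires many samples from the posterior. When the data are dispersed over a large network, consulting every agent for every sample is expensive. Bhar, Bai, George and Busart [1] address this with a gossip version of the Langevin algorithm, in which two agents are active per cycle and perform several local computations. They study its convergence under smoothness and a log-Sobolev inequality (LSI). However, the constants in their rates grow polynomially with the number of agents. This leaves open how much partial participation can save: *how many agents must be consulted, and how many bits exchanged, for one more independent sample?*

Federated samplers with strong guarantees, such as [2], call all $n$ agents in each round. So do direct distributed implementations of samplers with few gradient queries [3] or cheap coordinate updates [4]. Control variates remove the dependence on $n$ after preprocessing [5], [6]. The best general guarantee that we know is due to Chen, Chewi, Daskalakis and Rakhlin [7]. They need $\tilde O(\kappa\sqrt d+\sigma^2/\rho)$ stochastic gradients, where $\kappa$ is the condition number, $\rho$ is the LSI constant and $\sigma$ is the size of the gradient noise. With the usual control variate, this amounts to $\tilde O(\kappa^2d)$ agents per sample. Their finite-sum bound is $\tilde O(n+\kappa\sqrt{nd})$. Limits on subsampling Markov chains as the data set grows are studied in [8].

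In this paper, we reduce the number of agents per sample to $\tilde O(\kappa^2\sqrt d)$ and the total communication to $\tilde O(\kappa^2d^{3/2})$ bits. We prove that neither exponent of $d$ can be improved. In particular, for well-conditioned posteriors, partial participation saves at most logarithmic factors in the worst case when $n\le\sqrt d$. Beyond that size, additional agents are essentially free.

The main observation is that the inner products between the agents' gradients are nearly constant under the posterior. A regression of each agent's gradient on those of about $\sqrt d$ random agents, fitted at a *single* posterior sample, therefore remains accurate at almost every other one. Its residuals still have norm about $\sqrt d$, but the top eigenvalue of their second-moment matrix falls from $d$ to $\sqrt d$. We exploit this with a jump process in which one call to one agent updates about $\sqrt d$ velocity coordinates. The trajectory has a short description, so the agents used in the regression can follow it by local computation.

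Several ingredients have precedents. Gradient inner products underlie Hilbert coresets [9], coresets serve as control variates in [10], and our ridge calculation is familiar from Nyström approximation [11]. The dynamics belongs to the family of [6], [12], [13] and runs inside the proximal sampler [14], [15]. Its analysis uses Lu's Wasserstein argument for entropy decay [16], in the time-averaged form of Mitra et al. [17]; see also [18]. Measuring independence through the decay of mutual information follows [19].

Section II describes the model and Section III the algorithm. Section IV states and discusses the results, and Section V concludes. The proofs are in the Supplementary Material.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. The standard Gaussian law and its density, in any dimension, are denoted by $\gamma$. Total variation distance, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal I$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of the logarithmic parameter $\ell$ in Condition 2.

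## II. Preliminaries

### A. Bayesian inference

Agent $i$ holds an energy $E_i:\mathbb R^d\to\mathbb R$, consisting of its negative log-likelihood and its share of the negative log-prior. With $U_i=nE_i$, the posterior is
$$p^*(w)\propto e^{-E(w)},\qquad E=\sum_iE_i=\operatorname{avg}_iU_i .$$

### B. Gossip-based protocol

Samples are requested by a *hub*, which calls one agent at a time, sends a message and receives a reply. The cost of a call is the length in bits of the two self-delimiting messages and of the agent's address. An agent *participates* if it is called at least once. Local computation, including real arithmetic and the generation of random variables, is free. Delays are arbitrary and carry no information.

We regard the hub as holding no data, although any agent can play its role in our algorithm. On a connected communication graph, relaying the calls multiplies the number of bits by at most the diameter.

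### C. Stochastic gradient

The usual control variate estimates $\nabla E(w)$ by $\nabla E(z)+\nabla U_i(w)-\nabla U_i(z)$, where $i$ is uniform and $z$ is the posterior mode. Its limitation is visible for $U_i(w)=\lambda_i\|w\|^2/2$ with $\lambda_i\in\{1,2\}$. Here the mode reveals nothing. Sampling requires knowing $\operatorname{avg}_i\lambda_i$ to within $O(d^{-1/2})$, which takes order $d$ agents when $n\gg d$. All the gradient noise lies in the single direction $w$. Our control variate is designed to remove such directions.

## III. Methodology

The algorithm has two integer parameters, $\ell$ and $N$. It starts from a *summary*
$$\mathcal S=\big(z_1,z_2,z_3,\nabla E(z_1),\nabla E(z_2)\big),$$
where $z_1,z_2,z_3$ are independent samples from $p^*$. The summary is computed once with full participation and serves all later runs.

**The control variate.** Put
$$g_i(w)=\nabla U_i(w)-\nabla U_i(z_1),\qquad a_i=g_i(z_2),\qquad \bar a=\nabla E(z_2)-\nabla E(z_1).$$
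The hub draws a *core* of $k=\lceil\ell\sqrt d\rceil$ independent uniform agents $i_1,\dots,i_k$. Define
$$A=[a_{i_1},\dots,a_{i_k}],\qquad M=AA^\top+\ell^3d\,I,\qquad \beta_i=A^\top M^{-1}a_i .$$
The $h$-th core agent draws a uniform offset $u_h\in[0,1)^d$ and keeps it throughout the run. Let $Q(w)$ be the integer matrix with columns $\lfloor g_{i_h}(w)+u_h\rfloor$, and set
$$b(w)=\nabla E(z_1)+Q(w)A^\top M^{-1}\bar a,\qquad r_i(w)=g_i(w)-Q(w)\beta_i .$$
Since $\bar a=\operatorname{avg}_ia_i$, we have the exact identity
$$\nabla E(w)=b(w)+\operatorname{avg}_ir_i(w).\tag{1}$$
If the hub knows $Q(w)$, it knows $b(w)$ and can obtain $r_i(w)$ by one call to agent $i$. Let $\hat b$ be $b$ clipped to $[-\ell^2,\ell^2]^d$, and let $\hat r_i$ be the projection of $r_i$ onto the ball of radius $\ell^2\sqrt d$.

**The dynamics.** Between random events, a position $w$ and a velocity $v$ rotate about a fixed centre $y$:
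$$\dot w=v,\qquad \dot v=y-w.\tag{2}$$
A bar on a velocity variable denotes entrywise clipping to $[-\ell,\ell]$. Put $\nu=\ell^5\sqrt d$ and $\Pi_s(v)=\prod_j(1+s_j\bar v_j)$. For $1\le m\le\ell$, let
$$\theta_m=(-1)^{m+1}m,\qquad \alpha_m=\frac{(\ell!)^2}{m\,(\ell-m)!\,(\ell+m)!}\le\frac1m .$$
These are the classical central-difference coefficients. For every polynomial $f$ of degree at most $2\ell$,
$$\sum_m\alpha_m\big(f(\theta_m)-f(-\theta_m)\big)=f'(0).\tag{3}$$

The hub simulates independent Poisson clocks for two kinds of events.

- A *coordinate event* $j$ has rate $\ell^3$. It redraws $v_j$ from the density $(1-\hat b_j(w)\bar u/\ell^3)\gamma(u)$.
- A *gossip event* $m$ has rate $2\nu\alpha_m$. The hub calls a uniform agent $i$ and sets $s=\theta_m\hat r_i(w)/\nu$ and $p_j=2\ell|s_j|$. It accepts with probability $\min\{1,\Pi_s(v)/2\}$. On acceptance, each $v_j$ is independently redrawn with probability $p_j$, from the density
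$$\big(1-(1-p_j/2)\operatorname{sign}(s_j)\,\bar u/\ell\big)\gamma(u).$$

Note that $\|s\|\le\ell^{-2}$ and that each of these densities lies between $0$ and $2\gamma$.

> **Algorithm 1: One posterior sample from the summary**
>
> 1. Draw the core and collect $A$. Draw $w\sim\mathcal N(z_3,e^{-2\ell}I)$.
> 2. Repeat the following *epoch* $N$ times.
>    - Independently draw $y\sim\mathcal N(w,I)$, $v\sim\gamma$, and a time $\tau$ with density $(4-t)/8$ on $[0,4]$. Send $(y,w,v)$ to the core.
>    - Run the dynamics until time $\tau$. At each event, send its time to the core. Each core agent computes $w$ locally and returns only those entries of its column of $Q(w)$ that differ from its last report. Perform the event, and send the redrawn velocity coordinates to the core.
> 3. Return $w$.

An agent receives $z_1,z_2$ when first called. Real numbers are sent to accuracy $e^{-C\ell}$. The run stops with an arbitrary output if a number to be sent exceeds $e^\ell$ in magnitude. Thus each number costs $O(\ell)$ bits.

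When $n\le\sqrt d$, we instead take $b=\nabla E$ and $r_i=0$, and omit the gossip events. All agents follow the trajectory, and at coordinate event $j$ they report the $j$-th entry of $g_i(w)$.

## IV. Theoretical results

**Assumption 1.** Each $\nabla U_i$ is $L$-Lipschitz.

**Assumption 2.** The posterior satisfies the LSI $\mathrm{KL}(q\|p^*)\le\frac1{2\rho}\mathbb E_q\|\nabla\log(q/p^*)\|^2$ for all smooth densities $q$.

These are the smoothness and LSI assumptions of [1], with smoothness stated for $nE_i$. We write $\kappa=L/\rho\ge1$. Let $R\ge1$ be such that the posterior mean has norm at most $R/\sqrt\rho$.

**Condition 1.** The units of $w$ are chosen so that $L=1/(2\kappa)$ and $\rho=1/(2\kappa^2)$.

This is a rescaling and loses no generality.

**Condition 2.** For a target accuracy $\varepsilon\in(0,1)$, we take $\ell=\lceil C_0\log(2nd\kappa R/\varepsilon)\rceil$ and $N=\lceil\kappa^2\ell^7\rceil$, where $C_0$ is a sufficiently large absolute constant.

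We call a quantity *polynomial* if it is at most $(nd\kappa R\ell)^C$, and *negligible* if it is at most a polynomial times $e^{-c\ell}$. Here $c,C$ do not depend on $C_0$.

### A. Gradient noise

Let $\Sigma(w)=\operatorname{avg}_ir_i(w)r_i(w)^\top$.

**Theorem 1.** *Suppose that Assumptions 1–2 and Conditions 1–2 hold. Let $w\sim p^*$ be independent of the summary, the core and the offsets. Except with negligible probability,*
$$\|\Sigma(w)\|\le C\ell^2\sqrt d,\qquad \max_j\Sigma_{jj}(w)\le C\ell^2,\qquad \max_i\|r_i(w)\|\le\ell^2\sqrt d,\qquad \|b(w)\|_\infty\le\ell^2.\tag{4}$$

### B. Convergence

**Theorem 2.** *Under the same hypotheses, the output $\hat w$ of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\hat w\mid\mathcal S),\,p^*\big)\le\varepsilon .$$
*In expectation, a run involves $\tilde O(\min\{n,\kappa^2\sqrt d\})$ agents and exchanges $\tilde O(\kappa^2d\min\{n,\sqrt d\})$ bits, counted over all agents and both directions.*

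Runs are independent given $\mathcal S$. Hence $K$ runs from one summary are within $K\varepsilon$ in total variation of $K$ independent posterior samples.

### C. Lower bounds

Let $\mathcal C$ be the class of instances in which every $U_i$ satisfies $\frac12I\preceq\nabla^2U_i\preceq\frac32I$ and $\|\nabla U_i(0)\|\le\sqrt d$. These have $\kappa\le3$ and $R=O(\sqrt d)$.

**Theorem 3.** *There are absolute constants $c,d_0,K_0>0$ such that the following hold for $d\ge d_0$ and $n\ge2$.*

*(a) Consider a sampler that receives an arbitrary, possibly random, $B$-bit summary $\mathcal S$ of all the data, where $1\le B\le\exp(d^{1/21})$. Using fresh randomness, it calls agents adaptively and learns the entire function $U_i$ of each. Suppose that $\mathbb E\,\mathrm{TV}(\mathrm{law}(\hat w\mid\mathcal S),p^*)\le1/10$ on every instance in $\mathcal C$. Then on some instance its expected number of participating agents is at least*
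$$c\min\big\{n,\ \sqrt d/\log^9(dB)\big\}.$$

*(b) Let $K_0\le K\le\exp(d^{1/21})$. Consider any protocol, possibly with shared randomness, whose hub outputs $K$ points with joint law within $1/10$ of $(p^*)^{\otimes K}$ in total variation on every instance in $\mathcal C$. Then on some instance its expected number of bits, preprocessing included, is at least*
$$c\,K\,\frac{d}{\log^3(dK)}\,\min\big\{n,\ \sqrt d/\log^9(dK)\big\}.$$

### D. Discussion on results

For bounded $\kappa$, Theorems 2 and 3 match up to logarithmic factors in both participation and communication. Five vectors are thus essentially as good a summary as any of polynomial size. If the agents are interpreted as mini-batches in storage, the same results determine how many batches must be loaded per independent sample.

Preparing the summary takes polynomially many evaluations of $E$ and $\nabla E$, for example by [7] or [15]. This cost is paid once and is not included in Theorem 2. Any total variation error in the summary adds to the error of the output.

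We do not claim that the factor $\kappa^2$ is optimal. The results concern participation and bits, and they do not bound latency or gradient evaluations by $\sqrt d$. In each epoch, a core agent performs $\tilde O(d)$ local gradient evaluations and sends $\tilde O(d)$ short messages. No numerical experiments are reported.

## V. Conclusions

For smooth, well-conditioned posteriors, the worst-case cost of an additional independent sample is $\min\{n,\sqrt d\}$ agents and $d\min\{n,\sqrt d\}$ bits, up to logarithms. Random pairwise exchanges combined with local computation attain this cost without convexity or homogeneous data. The optimal dependence on the condition number remains open.

## VI. Supplementary Material

The symbol $\delta$ denotes a negligible quantity that may change from line to line.

### A. Proof of Theorem 1

**Step 1: Concentration of inner products.** By the LSI and Condition 1, every $L$-Lipschitz function $f$ satisfies $p^*(|f-\mathbb Ef|>t)\le2e^{-t^2}$. Also, $\mathbb E_{p^*}\nabla E=0$. Hence, except with negligible probability,
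$$\|g_i(w)\|_\infty,\ \|a_i\|_\infty,\ \|\nabla E(w)\|_\infty\le\ell\quad\text{for all }i.\tag{5}$$

Fix $z_1$ and project each $g_i$ onto the ball of radius $\ell\sqrt d$. The inner product of two projected functions is $2\ell\sqrt d\,L$-Lipschitz. Apply concentration at $w$ and at $z_2$, where the projections are inactive by (5). Except with negligible probability,
$$|\langle g_i(w),g_{i'}(w)\rangle-\langle a_i,a_{i'}\rangle|\le\ell^2\sqrt d\quad\text{for all }i,i'.$$
Consequently, simultaneously for all $x\in\mathbb R^n$,
$$\Big\|\sum_ix_ig_i(w)\Big\|^2\le\Big\|\sum_ix_ia_i\Big\|^2+\ell^2\sqrt d\,\|x\|_1^2.\tag{6}$$

**Step 2: The regression at $z_2$.** Let $\lambda=\ell^3d$, $S=\operatorname{avg}_ia_ia_i^\top$ and $\bar M=kS+\lambda I$. Condition on the $a_i$, satisfying (5). The matrices
$$\bar M^{-1/2}\big(a_{i_h}a_{i_h}^\top+\lambda I/k\big)\bar M^{-1/2},\qquad 1\le h\le k,$$
are independent and positive semidefinite. They have norm at most $2/\ell$, and their means sum to $I$. The matrix Chernoff bound [20] gives $M\succeq\bar M/2$, and hence $S\preceq2M/k$, except with probability $de^{-\ell/16}$. Since $AA^\top\preceq M$,
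$$\|\beta_i\|^2\le a_i^\top M^{-1}a_i\le1,\qquad \operatorname{avg}_i\beta_i\beta_i^\top\preceq\tfrac2kA^\top M^{-1}A\preceq\tfrac2kI.\tag{7}$$
The residuals $e_i=a_i-A\beta_i=\lambda M^{-1}a_i$ satisfy
$$\|e_i\|^2\le\ell^2d,\qquad \operatorname{avg}_ie_ie_i^\top\preceq\tfrac{2\lambda^2}kM^{-1}\preceq2\ell^2\sqrt d\,I.\tag{8}$$

**Step 3: Transfer to $w$.** Let $r_i^0=g_i(w)-\sum_h\beta_{ih}g_{i_h}(w)$. By (6)–(8),
$$\|r_i^0\|^2\le\ell^2d+(1+\sqrt k)^2\ell^2\sqrt d\le C\ell^3d .$$
Suppose that $\operatorname{avg}_ix_i^2=1$. Then (7) gives $\|\operatorname{avg}_ix_i\beta_i\|_1\le\sqrt2$. Thus $\operatorname{avg}_ix_ir_i^0$ is a combination of the $g_i(w)$ whose coefficients have absolute sum at most $1+\sqrt2$. By (6) and (8), its squared norm is at most $8\ell^2\sqrt d$. Taking the supremum over $x$ gives
$$\big\|\operatorname{avg}_ir_i^0(r_i^0)^\top\big\|\le8\ell^2\sqrt d .$$

**Step 4: Rounding.** We have $r_i=r_i^0-\Xi\beta_i$, where $\Xi$ is the $d\times k$ matrix of rounding errors. Given everything except the offsets, its entries are independent, centred and bounded by one. So $\|\Xi\|\le C(\sqrt d+\sqrt k+\sqrt\ell)\le C\sqrt{\ell d}$, except with probability $2e^{-\ell}$ [21, Theorem 4.4.5]. Together with (7) and Step 3, this proves the first and third bounds in (4).

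By (5), each row of $Q(w)$ has squared norm at most $k(\ell+1)^2$. Hence (7) gives $\Sigma_{jj}\le2\ell^2+4(\ell+1)^2$. Finally, (1) gives $|b_j|\le\ell+\Sigma_{jj}^{1/2}\le\ell^2$. ∎

### B. Proof of Theorem 2

Until Step 7, real numbers are transmitted exactly. Call $w$ *good* if (4) holds, in which case $\hat b=b$ and $\hat r_i=r_i$. The *environment* consists of $z_1,z_2$, the core and the offsets. By Theorem 1 and Markov's inequality, outside a negligible set of environments, the bad points have negligible $p^*$-measure. We fix such an environment in Steps 1–5. These steps also cover the variant for $n\le\sqrt d$, where (4) follows from (5).

Consider one epoch started at $w_0\sim p^*$ and continued until time $4$. Let $\mu_t$ be the law of $(y,w_t,v_t)$. Its initial density is
$$\mu(y,w,v)=p^*(w)\,\gamma(y-w)\,\gamma(v).$$
Events occur at the constant total rate $\Lambda=d\ell^3+2\nu\sum_m\alpha_m=\tilde O(d)$. The flow conserves $\|w-y\|^2+\|v\|^2$, and redrawn coordinates have density at most $2\gamma$. Therefore each fixed moment of $\sup_t(\|w_t\|+\|v_t\|+\|\nabla E(w_t)\|)$ is polynomial.

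**Step 1: Approximate invariance.** Let $J_w(v)\gamma(v)$ be the forward generator of the jumps at position $w$, applied to $\gamma$. The forward generator of (2) sends $\mu$ to $\langle v,\nabla E(w)\rangle\mu$. The jump generator is bounded on $L^1$, so Duhamel's formula gives
$$\mathrm{TV}(\mu_t,\mu)\le t\int\big|\langle v,\nabla E(w)\rangle+J_w(v)\big|\,d\mu.\tag{9}$$
Bad $w$ contribute negligibly, by Cauchy–Schwarz and the bound $\int|J_w|\,d\gamma\le2\Lambda$. Let $w$ be good. Coordinate events contribute $-\langle b,\bar v\rangle$ to $J_w$.

The redrawing in a gossip event sends $\Pi_s\gamma$ to $\Pi_{-s}\gamma$, because in each coordinate
$$(1-p_j)(1+s_j\bar u)+p_j-(2-p_j)s_j\bar u=1-s_j\bar u .$$
Put $\eta_i=r_i/\nu$, so that $\|\eta_i\|\le\ell^{-3}$. Without the cap on the acceptance probability, gossip events would therefore contribute
$$\nu\operatorname{avg}_i\sum_m\alpha_m\big(\Pi_{-\theta_m\eta_i}-\Pi_{\theta_m\eta_i}\big).\tag{10}$$

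Let $\Omega_i=\{v:\|v\|_\infty\le\ell,\ |\langle\eta_i,v\rangle|\le\ell^{-2}\}$. Its complement has negligible $\gamma$-measure. For complex $z$ we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Hence, for $v\in\Omega_i$ and complex $|\theta|\le2\ell$,
$$|\Pi_{\theta\eta_i}(v)|\le\exp(2/\ell+2/\ell^2)\le2.$$
In particular, the cap is inactive on $\Omega_i$. By Cauchy's estimate, the terms of degree above $2\ell$ in $\theta$ sum to at most $2\cdot4^{-\ell}$ when $|\theta|\le\ell$. By (3), the inner sum in (10) thus equals $-\langle\eta_i,v\rangle$ on $\Omega_i$, up to a negligible error.

Since $\int\Pi_s^2\,d\gamma\le e^{\|s\|^2}\le2$, the complement of $\Omega_i$ contributes negligibly in $L^1(\gamma)$. The mass removed by the cap is negligible for the same reason, and redrawing preserves that mass. It follows from (1) that $J_w=-\langle v,\nabla E(w)\rangle$ up to a negligible $L^1(\gamma)$ error. So (9) gives $\mathrm{TV}(\mu_t,\mu)\le\delta$.

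**Step 2: From total variation to entropy.** Let $f=d\mu_t/d\mu$. Split $\log_+f$ with the weights $1-1/f$ and $1/f$, and use $\mathbb E_{\mu_t}(1-1/f)_+=\mathrm{TV}(\mu_t,\mu)$. This gives
$$\mathrm{KL}(\mu_t\|\mu)\le\mathrm{TV}(\mu_t,\mu)^{1/2}\,\|\log_+f\|_{L^2(\mu_t)}+\mathrm{TV}(\mu_t,\mu).$$
We show that the norm is polynomial.

Smoothness gives $p^*\le(L/2\pi)^{d/2}\le1$. The flow preserves the density $\gamma(y-w)\gamma(v)$, and one event multiplies an upper bound relative to this density by at most $1+2^d\le3^d$. Given the number $P$ of events up to time $t$, the conditional density $\mu_t^P$ is therefore at most $3^{dP}\gamma(y-w)\gamma(v)$. Evaluating at the random state,
$$\log f\le\log(\mu_t/\mu_t^P)+dP\log3-\log p^*(w_t).$$
By smoothness,
$$-\log p^*(w_t)\le\log\frac{\gamma(w_0)}{p^*(w_0)}-\log\gamma(w_0)+\|\nabla E(w_0)\|\|w_t-w_0\|+\|w_t-w_0\|^2.$$
The two density ratios have expectation at most one, so their logarithms have exponential upper tails. All other terms have polynomial second moments. Hence
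$$\mathrm{KL}(\mu_t\|\mu)\le\delta,\qquad0\le t\le4.\tag{11}$$

**Step 3: The mean force.** Let $\Phi_w(v)$ be the expected rate of change of $v$ due to jumps. Put $\zeta=\int u\bar u\,d\gamma=\gamma([-\ell,\ell])$. For good $w$,
$$\Phi_w(v)=-\zeta b-\ell^3v-\nu\operatorname{avg}_i\sum_m\alpha_m\min\{\Pi_s(v),2\}\big[p\odot(v-\zeta s)+2\zeta s\big],$$
where $s$ and $p$ depend on $(i,m)$. We have $\int v\,\Pi_s\,d\gamma=\zeta s$ and $2\sum_m\alpha_m\theta_m=1$. Removing the cap as in Step 1 and using (1), we get $\|\int\Phi_w\,d\gamma+\nabla E(w)\|\le\delta$.

Fix a unit vector $e$. We bound the sub-Gaussian norm under $\gamma$ of the centred variable $\langle e,\Phi_w\rangle$, term by term. The term $\ell^3v$ contributes $C\ell^3$.

By (4), $\operatorname{avg}_i\|e\odot r_i\|\le C\ell$. The term containing $p$ therefore contributes at most
$$C\nu\operatorname{avg}_i\sum_m\alpha_m\|e\odot p\|\le C\ell\sum_m\alpha_m|\theta_m|\operatorname{avg}_i\|e\odot r_i\|\le C\ell^3 .$$

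The last term is $-2\zeta\operatorname{avg}_i\sum_m\alpha_m\theta_m\langle e,r_i\rangle\min\{\Pi_s,2\}$. Note that
$$\partial_j\Pi_s=\Pi_s\,\mathbf 1_{\{|v_j|<\ell\}}\big(s_j+O(\ell s_j^2)\big).$$
Take a unit direction, and let $e'$ be obtained from it by deleting the coordinates with $|v_j|\ge\ell$. The derivative of the last term in that direction is bounded by
$$C\sum_m\operatorname{avg}_i|\langle e,r_i\rangle|\big(|\langle e',s\rangle|+\ell\|s\|\,\|e'\odot s\|\big)\le\frac{C\ell^2\|\Sigma\|}\nu+\frac{C\ell^4\sqrt d}\nu\le C .$$
This is where the operator norm bound of Theorem 1 is used. By Gaussian concentration, the last term contributes at most $C$.

The centred log-moment generating function of $\langle e,\Phi_w\rangle$ at $t$ is thus at most $\Gamma^2t^2/2$, with $\Gamma=C\ell^3$. By the variational formula for entropy, every velocity law $q$ satisfies
$$\Big\|\int\Phi_w\,dq+\nabla E(w)\Big\|^2\le4\Gamma^2\,\mathrm{KL}(q\|\gamma)+\delta\qquad\text{for good }w.\tag{12}$$

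**Step 4: Loss of information in one epoch.** Let $Z$ be determined before the epoch, with $\mathcal I(Z;w_0)<\infty$. The law of $w_0$ given $y$ is $\pi_y\propto e^{-V}$, where $V=E+\|\cdot-y\|^2/2$. This potential is $\frac12$-strongly convex and has a $\frac32$-Lipschitz gradient. Define
$$H_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w_t\mid Z,y)\,\|\,\pi_y\big),\qquad G_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_t\mid w_t,Z,y)\,\|\,\gamma\big).$$
Then $H_0=\mathcal I(Z;w_0\mid y)$. The chain rule, data processing and (11) give
$$H_t+G_t=\mathcal I(Z;w_t,v_t\mid y)+\mathrm{KL}(\mu_t\|\mu)\le H_0+\delta.\tag{13}$$

Apply Lemma 1 conditionally on $(Z,y)$ and average. The drift of the velocity is $y-w+\Phi_w(v)$, and adding $\nabla V(w)$ gives $\Phi_w(v)+\nabla E(w)$. By (12), the averaged term $e_t^2$ of the lemma is at most $4\Gamma^2G_t+\delta$. Bad positions contribute negligibly, by Step 1 and the moment bounds. With $a=2+4\Gamma^2$, the lemma and (13) yield
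$$8(1+a)\,\mathbb EH_\tau\le(8a+2)H_0+\delta .$$
By convexity of relative entropy,
$$\mathcal I(Z;w_\tau\mid y)\le\mathbb EH_\tau\le(1-c\ell^{-6})H_0+\delta .$$

Under Assumption 2, convolution satisfies $\mathrm{KL}(q*\gamma\|p^**\gamma)\le\mathrm{KL}(q\|p^*)/(1+\rho)$ for every $q$. This is the forward step in the proof of [15, Theorem 3]. Hence $\mathcal I(Z;y)\le\mathcal I(Z;w_0)/(1+\rho)$. Since $\mathcal I(Z;w_0)=\mathcal I(Z;y)+H_0$, we obtain $H_0\ge\mathcal I(Z;w_0)/(3\kappa^2)$. Therefore
$$\mathcal I(Z;w_\tau)\le\mathcal I(Z;y)+\mathcal I(Z;w_\tau\mid y)\le\big(1-c\kappa^{-2}\ell^{-6}\big)\mathcal I(Z;w_0)+\delta.\tag{14}$$

**Step 5: Iteration.** Take $Z=z_3$. A translation by $x$ moves $p^*$ by at most $\|x\|\,\mathbb E_{p^*}\|\nabla E\|$ in total variation. So the initial point of the algorithm has law within $\delta$ of $p^*$. Since $\mathrm{Cov}(p^*)\preceq I/\rho$, its mutual information with $Z$ is at most $\frac d2\log(1+e^{2\ell}/\rho)\le Cd\ell$.

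Any law within $\delta$ of $p^*$ can be mapped to $p^*$ by a Markov kernel that moves the point with probability at most $\delta$. For the analysis, insert such a kernel initially and after every epoch, as Step 1 permits. These kernels do not increase mutual information, and together they alter the run with negligible probability.

Now (14) applies to every epoch. After $N$ epochs, the output has law $p^*$ and negligible mutual information with $z_3$. Pinsker's inequality, followed by averaging over environments, gives $\mathbb E\,\mathrm{TV}(\mathrm{law}(\hat w\mid\mathcal S),p^*)\le\delta$.

**Step 6: Communication.** The cost of a run is at most a polynomial times the number of events and epochs. Negligible events therefore do not affect the following expected bounds.

An epoch has $\tilde O(\sqrt d)$ gossip events, each requiring one call of $\tilde O(d)$ bits. Together with the size of the core, this proves the participation bound. Each gossip event redraws at most $\sum_jp_j\le2\ell\sqrt d\,\|s\|\le\sqrt d$ coordinates on average. Including the coordinate events, each core agent receives $\tilde O(d)$ bits per epoch.

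It remains to count the replies of a core agent. Its first report in an epoch contains at most $d$ entries. Suppose that the flow is run from a state with law $\mu$, independent of the offsets, for an independent exponential time of rate $\Lambda$. Let it move $w$ to $w'$. Averaging over the offsets, the expected number of changed entries in column $h$ is at most
$$\mathbb E\|g_{i_h}(w')-g_{i_h}(w)\|_1\le\frac{L\sqrt d}\Lambda\,\mathbb E(\|w-y\|+\|v\|)\le\frac d\Lambda .$$

A coordinate event maps $\gamma$ to a density at most $2\gamma$. A gossip event maps it to a density at most $(1+\Pi_{-s}/2)\gamma$. By Step 1, the state just after an event at any given time therefore has law at most $2\mu$ plus a measure of negligible mass. The next waiting time is an independent exponential. Integrating over event times at rate $\Lambda$ and averaging over environments, we find $O(d)$ changed entries per column and epoch.

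An epoch thus costs $\tilde O(kd+d^{3/2})=\tilde O(d^{3/2})$ bits. In the variant for $n\le\sqrt d$, it costs $\tilde O(nd)$ bits.

**Step 7: Finite precision.** Except with negligible probability, all transmitted magnitudes and the number of events are at most $e^\ell$. Rounding $z_3$ to accuracy $e^{-C\ell}$ changes the initial Gaussian law negligibly. Couple the rounded run to the exact one, with the hub keeping its own state exactly.

While the runs agree, each core agent reconstructs the position with negligible error, because (2) is a rotation and errors only add. Its report can differ only if an entry of $g_{i_h}(w_t)+u_h$ is within a negligible distance of an integer. For $w\sim p^*$ independent of the offsets, this has negligible probability. By Step 1 and integration over event times, the same holds for all reports of a run together.

When the reports agree, $\hat b$ and $\hat r_i$ have negligible errors. The law of a jump is Lipschitz in these vectors in total variation, with a polynomial constant. Indeed, the acceptance probability is Lipschitz in $s$, and a gossip event moves coordinate $j$ according to the kernel that keeps $v_j$ with mass $1-p_j$ and otherwise has density $(p_j-(2-p_j)s_j\bar u)\gamma(u)$. The coordinate events are affine in $\hat b$. Hence the two runs agree except with negligible probability.

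Taking $C_0$ large makes the total error at most $\varepsilon$. ∎

### C. Proof of Theorem 3

**The random instance.** In part (a), set $K=1000(B+1)$. In both parts, let $\lambda=\log(dK)\le d^{1/20}$. We use the fields, the cutoff $\chi$ and the constant $C_1$ of Lemma 2. For a small absolute constant $c_1$, put
$$\omega_0=80\sqrt\lambda,\qquad s_0=\frac{c_1\sqrt d}{\omega_0^3},\qquad r_0=\frac{s_0}{4C_1\omega_0^2},\qquad \omega_1=\frac{2\sqrt{d\lambda}}{r_0},$$
$$n'=\min\big\{\lfloor n/2\rfloor,\ \lfloor c_1\sqrt d/\omega_1^3\rfloor\big\}.$$
Then $r_0\le\sqrt d/80$, $s_0^2\asymp d/\lambda^3$ and $n'\asymp\min\{n,\sqrt d/\lambda^9\}$.

Take independent fields $F_0$ of frequency $\omega_0$ and $F_1,\dots,F_{n'}$ of frequency $\omega_1$. Set
$$E(w)=\tfrac12\|w\|^2+\chi(w)\Big(s_0F_0(w)+\sum_{g=1}^{n'}F_g(w)\Big).$$
The quadratic term is shared equally by all agents. The term containing $F_0$ is shared equally by $\lceil n/2\rceil$ agents. The remaining agents form $n'$ groups of size at least $n/(6n')$, and group $g$ shares the term containing $F_g$ equally.

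A field that is not regular in the sense of Lemma 2 is omitted by its holders. The coefficient of a field in $U_i$ is at most $2s_0$ or $6n'$, respectively. So Lemma 2(a) shows that the instance always lies in $\mathcal C$.

Let $\varphi$ denote clipping to $[-1,1]$. Its mean under $\mathcal N(-1,1)$ is $-0.609\ldots$. By Lemma 2(c), for a posterior sample $w$ and averaging over the instance,
$$\mathbb E\,\varphi(F_g(w))\le-0.6\quad(g\ge1),\qquad \mathbb P\big(F_0(w)\le-s_0/2\big)=1-o(1).\tag{15}$$

The correlation of $F_g$ at distance $r_0$ is $(dK)^{-2}$. So its covariance matrix on any $r_0$-separated set of at most $dK$ points has norm at most $2$. The same holds for $F_0$ with separation $\sqrt d/40$. Since $\varphi$ is odd and $1$-Lipschitz, Gaussian concentration gives, for every fixed $r_0$-separated set $X$ of at most $dK$ points,
$$\log\mathbb E\exp\Big(t\sum_{x\in X}\varphi(F_g(x))\Big)\le t^2|X|,\qquad t\in\mathbb R.\tag{16}$$

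**Part (a).** Suppose that the expected number of participants is at most $n'/10$ on every instance. Then some group $g\ge1$ is called with probability at most $1/10$, averaged over the instance.

Perform $K$ independent runs with the same summary. Among the runs that never call group $g$, keep those whose output is at distance at least $r_0$ from the outputs of all earlier such runs. Let $Y$ be the sum of $\varphi(F_g)$ over the kept outputs.

By (15) and the accuracy assumption, every output satisfies $\mathbb E\varphi(F_g)\le-0.4$. By Lemma 2(b), a run is discarded with probability at most $1/10+1/10+Ke^{-d}$. Hence $\mathbb EY\le-0.19K$.

On the other hand, fix the coins of the runs and all the other fields. Each of the at most $2^{B+1}$ summaries then determines a separated set of kept outputs, without reference to $F_g$. By (16) and the maximal inequality for sub-Gaussian variables,
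$$\mathbb EY\ge-\sqrt{4K(B+1)\log2}>-0.06K.$$
This is a contradiction.

**Part (b).** Let $T$ be the expected number of bits on the random instance, and put $B=10T/n'$. For some group $g\ge1$, the calls to that group use more than $B$ bits with probability at most $1/10$. Let $\mathcal A$ be the event that:

1. $F_0$ is regular, and the outputs have norm at most $10\sqrt d$ and are $\sqrt d/20$-separated;
2. at least $0.99K$ outputs satisfy $F_0\le-s_0/2$;
3. the sum of $\varphi(F_g)$ over the outputs is at most $-K/5$.

For exact independent samples, the first two conditions hold with probability $1-o(1)$, by Lemma 2 and (15). The third holds with probability at least $1/2$, by Markov's inequality applied to the average of $1+\varphi(F_g)$. Thus, with probability at least $1/4$, the protocol achieves $\mathcal A$ and its calls to group $g$ use at most $B$ bits. Fix all public and private coins so that this remains true.

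The inputs that produce a given transcript of the calls to group $g$ form a product set $\mathcal R_1\times\mathcal R_2$. Here $\mathcal R_1$ constrains $F_g$, and $\mathcal R_2$ constrains the other fields. On this set, the outputs depend only on the other fields. There are at most $2^{B+1}$ transcripts of length at most $B$. Hence one such set has probability at least $2^{-B-4}$ and satisfies $\mathbb P(\mathcal A\mid\mathcal R_1\times\mathcal R_2)\ge1/8$.

Draw $F_g$ conditioned on $\mathcal R_1$. Independently draw $J=\lceil s_0^2\rceil\le d$ copies of the other fields, each conditioned on $\mathcal R_2$. Every one of these conditional laws has density at most $2^{B+4}$ relative to the unconditioned law. By Jensen's inequality, $\mathcal A$ holds in all $J$ copies with probability at least $8^{-J}$.

Call an output *old* if it is within $r_0$ of an output of an earlier copy. If $\mathcal A$ holds in all copies, one of two cases occurs.

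*Case 1: some copy has at least $K/50$ old outputs.* At least $h=\lceil K/100\rceil$ of these satisfy $F_0\le-s_0/2$, where $F_0$ is the field of that copy. Choose a nearby earlier output for each. The chosen points are $\sqrt d/40$-separated, and $F_0\le-s_0/4$ at each of them, because $\|\nabla F_0\|\le C_1\omega_0^2$.

The earlier outputs are independent of this copy. For $h$ fixed separated points, the unconditioned sum of $F_0$ has variance at most $2h$. This case therefore has probability at most
$$2^{B+4}J(JK)^he^{-hs_0^2/64}\le2^{B+4}e^{-cJK},$$
where we used $s_0^2\gg\lambda$.

*Case 2: every copy has fewer than $K/50$ old outputs.* The outputs that are not old are $r_0$-separated, and the sum of $\varphi(F_g)$ over them is at most $-JK/6$. They are independent of $F_g$. By (16), this case has probability at most $2^{B+4}e^{-JK/144}$.

It follows that $8^{-J}\le2^{B+5}e^{-cJK}$. For $K\ge K_0$, this forces $B\ge cJK$. Hence $T\ge c\,n'Ks_0^2$, as claimed. ∎

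### D. Useful Lemmas

The first lemma adapts the argument of [16], [17]. We give a proof because our velocities jump and our force is discontinuous.

**Lemma 1.** *Let $\pi\propto e^{-V}$, where $V$ is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient. Let $(w_t,v_t,A_t)$, $0\le t\le4$, be progressively measurable and satisfy the following:*

- *$w_t=w_0+\int_0^tv_u\,du$, and $v_t-\int_0^tA_u\,du$ is a martingale;*
- *$v$ is almost surely continuous at each fixed time, and $v_0\sim\gamma$ is independent of $w_0$;*
- *$\sup_t(\|w_t\|+\|v_t\|+\|A_t\|)$ has finite moments of all orders.*

*Put $H_t=\mathrm{KL}(\mathrm{law}(w_t)\|\pi)$, $G_t=\mathbb E\,\mathrm{KL}(\mathrm{law}(v_t\mid w_t)\|\gamma)$ and $e_t^2=\mathbb E\|\mathbb E[A_t+\nabla V(w_t)\mid w_t]\|^2$. Then*
$$\int_0^4(4-t)H_t\,dt\le2H_0+\int_0^4(4-t)(2G_t+e_t^2)\,dt .$$

**Proof.** Let $x_t=w_t+\sigma\xi$, where $\sigma>0$ and $\xi\sim\gamma$ is independent of the process. Let $q_t$ be its density, and let $\phi(t)=\frac12W_2^2(q_t,\pi)$, with $W_2$ the Wasserstein distance. The function $\phi$ is continuous. Implicit constants in this proof may depend on $\sigma$ and on the process.

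Let $T_t=\nabla\psi_t$ be the optimal map from $q_t$ to $\pi$, with $\psi_t$ convex and $\psi_t(0)=0$. Both densities are positive and locally Hölder on $\mathbb R^d$, so $T_t$ is a $C^1$ diffeomorphism [22].

The maps have linear growth, uniformly in $t$. Indeed, let $e$ be the direction of $T_t(x)$. Monotonicity gives $\|T_t\|\ge\|T_t(x)\|/3$ on the unit ball about $x+2e$. That ball has $q_t$-mass at least $e^{-O(1+\|x\|^2)}$, while $\pi$ has Gaussian tails. By compactness and uniqueness of the optimal map, it follows that $\psi_{t'}\to\psi_t$ locally uniformly as $t'\to t$. The Hessians then converge weakly as locally finite positive semidefinite measures.

*An upper bound on $\phi$.* Since $T_t(x_t)\sim\pi$, Fenchel's inequality gives
$$\int\psi_{t'}^*\,d\pi\ge\mathbb E\langle x_{t'},T_t(x_t)\rangle-\mathbb E\,\psi_{t'}\big(\mathbb E[x_{t'}\mid x_t]\big).$$
Kantorovich duality therefore yields
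$$\phi(t')\le\tfrac12\mathbb E\|x_{t'}-T_t(x_t)\|^2-D(t'),\tag{17}$$
where
$$D(t')=\mathbb E\big[\psi_{t'}(x_{t'})-\psi_{t'}(\mathbb E[x_{t'}\mid x_t])\big]\ge0 .$$

Write $b=x_t-T_t(x_t)$ and $\Delta_h=w_{t+h}+w_{t-h}-2w_t$. Adding (17) at $t'=t\pm h$ gives
$$\frac{\phi(t+h)+\phi(t-h)-2\phi(t)}{h^2}\le\mathbb E\|v_t\|^2+\frac{\mathbb E\langle\Delta_h,b\rangle-D(t+h)-D(t-h)}{h^2}+o(1).\tag{18}$$

Let $\tilde b(w_t)$ be the average of $b$ over $\xi$. Both $\tilde b$ and its derivative have linear growth. Also, $\Delta_h=o(h)$ in $L^2$. We may thus replace $\tilde b(w_t)$ by $\tilde b(w_{t-h})$ and use the martingale property:
$$\mathbb E\langle\Delta_h,b\rangle=\int_{-h}^h(h-|u|)\,\mathbb E\langle A_{t+u},\tilde b(w_{t-h})\rangle\,du+o(h^2).$$
After division by $h^2$, the upper limit is bounded uniformly in $t$. At almost every $t$, namely at the Lebesgue points of $t\mapsto A_t\in L^2$, the limit is $\mathbb E\langle A_t,b\rangle$.

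By (18) and Schwarz's theorem on symmetric second derivatives, $\phi$ is semiconcave. Moreover, (17) gives $\phi'(0+)\le0$, since $v_0$ is centred and independent of $x_0$. Hence, with $\phi''$ the almost-everywhere second derivative,
$$0\le\phi(4)\le\phi(0)+\int_0^4(4-t)\phi''(t)\,dt.\tag{19}$$

*The terms $D(t\pm h)$.* Let $\Theta(x)=\mathrm{Cov}(v_t\mid x_t=x)$. We claim that
$$\liminf_{h\to0}h^{-2}D(t+h)\ge\tfrac12\mathbb E\operatorname{tr}\big(\nabla T_t(x_t)\Theta(x_t)\big),\tag{20}$$
where $h$ may have either sign.

Put $u_h=(w_{t+h}-w_t)/h$ and $m_h(x)=\mathbb E[u_h\mid x_t=x]$. Then $u_h\to v_t$ almost surely and in $L^1$. As a ratio of Gaussian convolutions, $m_h$ converges locally in $C^1$ to $\mathbb E[v_t\mid x_t=\cdot\,]$.

Let $\gamma_\sigma$ be the density of $\sigma\xi$ and write $z=u_h-m_h(x)$. In Taylor's formula the linear term has conditional mean zero, so
$$\frac{D(t+h)}{h^2}=\mathbb E\int_0^1(1-a)\int\gamma_\sigma(x-w_t)\,z^\top\nabla^2\psi_{t+h}\big(x+hm_h(x)+ahz\big)\,z\,dx\,da .$$
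The integrand is nonnegative. Insert a continuous, compactly supported cutoff in $x$. For a fixed outcome and fixed $a$, the argument of the Hessian converges locally in $C^1$ to the identity map. After a change of variables, weak convergence of the Hessians gives convergence of the inner integral. Fatou's lemma and removal of the cutoff prove (20).

*Conclusion.* For almost every $t$, we have shown that
$$\phi''(t)\le\mathbb E\big[\|v_t\|^2-\operatorname{tr}(\nabla T_t\,\Theta)+\langle A_t,b\rangle\big].$$
We may assume that $G_t<\infty$. We use three inequalities:
$$\operatorname{tr}(\nabla T_t\,\Theta)\ge d+\log\det\nabla T_t+\log\det\Theta,$$
$$\mathbb E\big[\|v_t\|^2-d-\log\det\Theta\big]\le2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(v_t\mid x_t)\|\gamma)\le2G_t,$$
$$\log\frac{q_t}{\pi}(x_t)\le\langle\nabla V(x_t),b\rangle-\tfrac14\|b\|^2+\log\det\nabla T_t .$$
The first is $u\ge1+\log u$ applied to eigenvalues. The second uses the maximal entropy property of Gaussians and convexity. The third follows from the change-of-variables formula and strong convexity.

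Combining them gives
$$\phi''(t)\le2G_t-\mathrm{KL}(q_t\|\pi)+\mathbb E\langle A_t+\nabla V(x_t),b\rangle-\tfrac14\mathbb E\|b\|^2 .$$
The last two terms sum to at most $(e_t+\frac32\sigma\sqrt d)^2$. Substitute this into (19) and let $\sigma\to0$. Lower semicontinuity of entropy, Fatou's lemma and Talagrand's inequality $\frac12W_2^2(\mathrm{law}(w_0),\pi)\le2H_0$ complete the proof. ∎

For the second lemma, a *field of frequency* $\omega\ge1$ is a centred Gaussian field on $\mathbb R^d$ with covariance $\exp(-\omega^2\|w-w'\|^2/(2d))$. It is *regular* if, on the ball of radius $20\sqrt d$,
$$|F|\le C_1\omega\sqrt d,\qquad\|\nabla F\|\le C_1\omega^2,\qquad\|\nabla^2F\|\le C_1\omega^3/\sqrt d .$$
Let $\chi(w)=\chi_0(\|w\|/\sqrt d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,10]$ and zero beyond $20$.

**Lemma 2.** *For a suitable absolute constant $C_1\ge1$, the following hold.*

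*(a) A field is regular with probability at least $1-e^{-d}$. If it is regular and $0\le s\le c\sqrt d/\omega^3$, then $\|\nabla^2(s\chi F)\|\le1/2$ everywhere and $\|\nabla(s\chi F)(0)\|\le\sqrt d$.*

*(b) For every instance in $\mathcal C$, the posterior gives mass at most $e^{-d}$ to $\{\|w\|>10\sqrt d\}$ and to every ball of radius $\sqrt d/20$.*

*(c) Draw the random instance of Section VI-C, and then draw $w\sim p^*$. Put $s_g=1$ for $g\ge1$. For each $g\ge0$, the law of $F_g(w)$ is within $o(1)$ of $\mathcal N(-s_g,1)$ in total variation, uniformly as $d\to\infty$.*

**Proof.** (a) Write $F(w)=G(\omega w/\sqrt d)$, where $G$ has the standard Gaussian spectral measure. For $j=0,1,2$, consider the process $\partial_u^jG(x)$, indexed by $\|x\|\le20\omega$ and $\|u\|=1$. By the spectral representation, it has bounded variance and $L^2$ increments at most $C(\|x-x'\|+\|u-u'\|)$.

The Sudakov–Fernique inequality [21], with a linear Gaussian process as comparison, bounds its expected supremum by $C\omega\sqrt d$. Symmetry, Gaussian concentration and rescaling give regularity. The remaining claims follow from the product rule, since $\|\nabla\chi\|\le C/\sqrt d$ and $\|\nabla^2\chi\|\le C/d$.

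(b) The mode has norm at most $2\sqrt d$, and the mean squared distance to the mode is at most $2d$. Strongly log-concave concentration gives the first bound. For the second, smoothness gives $p^*\le1$, and the ball has volume at most $(2\pi e/400)^{d/2}\le e^{-d}$.

(c) We may use the energy in which irregular fields are not omitted, since this changes the instance with probability at most $(n'+1)e^{-d}$. Let $\langle\cdot\rangle$ denote the average over two independent samples $w,w'$ from its Gibbs law. Let $\tilde F=\chi F_g$, with covariance $\mathsf K$, and put $X=\tilde F(w)$.

For bounded $f$ with bounded derivative, Gaussian integration by parts gives
$$\mathbb E\langle Xf(X)\rangle=\mathbb E\big\langle\mathsf K(w,w)\,(f'(X)-s_gf(X))\big\rangle+s_g\,\mathbb E\big\langle\mathsf K(w,w')f(X)\big\rangle .$$
By (a), (b) and the choice of frequencies,
$$\mathbb E\big\langle|1-\mathsf K(w,w)|+\mathsf K(w,w')\big\rangle\le Cd^{-2}.$$
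Since $s_g\le\sqrt d$, it follows that
$$\big|\mathbb E\langle f'(X)-(X+s_g)f(X)\rangle\big|\le Cd^{-3/2}\big(\|f\|_\infty+\|f'\|_\infty\big).$$
By Stein's lemma [23], the supremum of the left side over $\|f\|_\infty\le\sqrt{\pi/2}$ and $\|f'\|_\infty\le2$ bounds the total variation distance from $\mathrm{law}(X)$ to $\mathcal N(-s_g,1)$. Finally, $X=F_g(w)$ with probability $1-o(1)$. ∎
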